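\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{samplingscheme}{Sampling Scheme}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\RS}{\mathrm{RS}}

\title{A short proof of universality for randomised signatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Biagini, Gonon and Walter proved that, under two sampling schemes, linear readouts of the last increment of a discrete-time randomised signature are universal approximators with arbitrarily high probability. We give a single short proof for both schemes under the original hypotheses. The reservoir distinguishes input paths because the last coordinate in which two memory states differ advances by exactly the input dimension at each step. A one-dimensional integral then places the exponentials of the memory state in the closed span of the features, and the Stone--Weierstrass theorem applies on the path space. No approximation theorem for neural networks, random or deterministic, is assumed.
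\end{abstract}

\section{Introduction}\label{sec:intro}

In this note, we give an elementary proof of the universal approximation theorem for randomised signatures in \citet[Section 2.1]{BGW}. The randomised signature of a path is the state of a controlled system whose weights are drawn once and never trained; see \citet{CGGOT} for its origin in reservoir computing. The theorem concerns linear readouts of the increment of this state at the final time $T$, and it has two parts. Under a first sampling scheme, the readouts approximate every continuous function of $x_1,\dots,x_{T-1}$ uniformly on compact sets. Under a second, the function may also depend affinely on $x_T$. These results motivate the loss function with which the authors train a generator of financial time series.

The proof in \citet{BGW} first shows that one block of the reservoir is an injective function of the path. To this end, a triangular family of component functions is constructed by induction, and two further nested inductions show that each of them is injective in its last argument. The target is then composed with the inverse map and passed to a universality theorem for random feature networks. That theorem is obtained by reference to the sampling argument of \citet{Hart} and to the density theorem of \citet{Leshno}. We are not aware of another proof for these sampling schemes.

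Several works treat the random feature step on its own. In \citet{LiYang} it is derived from the Hahn--Banach theorem and a uniform law of large numbers, and in \citet{NS} from a law of large numbers in Banach spaces. In \citet{Darges}, as in \citet{Hart}, sampled weights are matched with those of a deterministic network. Each of these arguments takes a universality theorem for deterministic networks as an input. The elementary proof of such a theorem in \citet{Monico} needs three hidden layers, whereas only one is available here.

We keep from \citet{BGW} the division into an injective memory and a layer of features, and simplify the proof in three ways. First, the component functions and their three inductions are replaced by a recursion for one integer, $j_t=j_{t-1}+d$. Second, we approximate directly on the path space. This removes the inverse map and the random compact domain, and one integral estimate takes the place of the two imported network theorems. Third, we fix an outcome before approximating anything. The width is then chosen from one increasing sequence of events, for both schemes at once and without conditioning.

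The tools behind these steps are classical. Following the last non-zero coordinate is the usual way to see that an unreduced Hessenberg matrix generates an invertible triangular Krylov matrix from the first basis vector \citep[Section 7.4]{GVL}. Our observation is that this works for the difference of two trajectories of the nonlinear reservoir. Combining a one-dimensional step approximation with the Stone--Weierstrass theorem is the method of \citet{HSW}, who used cosines; for exponentials see \citet{DS} and the survey \citet{Pinkus}. Integral representations by steps appear, for instance, in \citet{Barron}. The idea that sampled weights eventually come close to any given ones is that of \citet{Hart}, and nested spans of random features are used in \citet{SGT} and \citet{LiYang}.

Section \ref{sec:rs} recalls the reservoir and the two sampling schemes. Section \ref{sec:proof} contains the theorem and its complete proof.

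\section{Randomised signature as a reservoir}\label{sec:rs}

Fix $T,d\in\N$. A datastream is a sequence $x=(x_1,\dots,x_T)$ with $x_t=(x_t^1,\dots,x_t^d)\in\R^d$, and we set $x_t^0:=1$. The activation function $\sigma:\R\to\R$ acts on vectors entry by entry. For a compact space $X$, we equip the space $\mathcal C(X)$ of real continuous functions with the supremum norm.

\begin{definition}[Randomised signature]
Let $A_1,A_2^1,\dots,A_2^d$ be random $N\times N$ matrices and let $\xi_1,\xi_2^1,\dots,\xi_2^d$ be random vectors in $\R^N$. The randomised signature of $x$ is given by $\RS_0(x)=0$ and
\begin{equation}\label{eq:rs}
\RS_t(x)=\RS_{t-1}(x)+\sigma\big(A_1\RS_{t-1}(x)+\xi_1\big)+\sum_{i=1}^d\sigma\big(A_2^i\RS_{t-1}(x)+\xi_2^i\big)x_t^i
\end{equation}
for $t=1,\dots,T$. Its last increment is $\Delta\RS_T(x):=\RS_T(x)-\RS_{T-1}(x)$.
\end{definition}

We describe the schemes of \citet{BGW} through the affine maps in \eqref{eq:rs}. Put $n:=Td$ and let $e_1,\dots,e_n$ be the standard basis of $\R^n$. A state $r\in\R^N$ consists of \emph{feature blocks} $y^i\in\R^{M_i}$, indexed by a set $I$, followed by a \emph{memory block} $z\in\R^n$. The weights are built from matrices $C^i\in\R^{M_i\times n}$ and vectors $c^i\in\R^{M_i}$ for $i\in I$, scalars $\alpha_1,\dots,\alpha_d$, and
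\[
B=\begin{bmatrix}0_{d\times(n-d)}&0_{d\times d}\\ U&0_{(n-d)\times d}\end{bmatrix},
\qquad U\in\R^{(n-d)\times(n-d)}\text{ upper triangular}.
\]
The entries of all $C^i$ and $c^i$, the $\alpha_i$, and the entries of $U$ on and above the diagonal are i.i.d. Their law $\mu$ is absolutely continuous and has full support on $\R$.

\begin{samplingscheme}\label{s1}
Let $I=\{0\}$ and $N=M_0+n$. For $r=(y^0,z)$ and $i=1,\dots,d$,
\[
A_1r+\xi_1=(C^0z+c^0,\;Bz),\qquad A_2^ir+\xi_2^i=(0,\;\alpha_ie_i).
\]
\end{samplingscheme}

\begin{samplingscheme}\label{s2}
Let $I=\{0,\dots,d\}$ and $N=M_0+\dots+M_d+n$. For $r=(y^0,\dots,y^d,z)$ and $i=1,\dots,d$,
\begin{align*}
A_1r+\xi_1&=(C^0z+c^0,\;0,\dots,0,\;Bz),\\
A_2^ir+\xi_2^i&=(0,\dots,0,\;C^iz+c^i,\;0,\dots,0,\;\alpha_ie_i),
\end{align*}
where $C^iz+c^i$ occupies the position of $y^i$.
\end{samplingscheme}

In the notation of \citet{BGW}, we have $M_0=M$, $B=A_1^{(2)}$, $C^0=A_1^{(1)}$ and $C^i=\tilde A_2^i$ for $i\ge1$, and the $c^i$ are the corresponding biases. The following hypothesis is in force throughout.

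\begin{assumption}\label{ass}
The function $\sigma$ is a bounded continuous injection with $\sigma(0)=0$.
\end{assumption}

In \citet{BGW} it is also required that $\sigma$ is not a polynomial, which is automatic for a bounded injection. Since $\sigma(0)=0$, under either scheme the memory block $z_t=z_t(x)$ of $\RS_t(x)$ starts at $z_0=0$ and has coordinates
\begin{align}
z_t^i&=z_{t-1}^i+\sigma(\alpha_i)\,x_t^i, && 1\le i\le d,\label{eq:top}\\
z_t^{k+d}&=z_{t-1}^{k+d}+\sigma\Big(\sum_{l=k}^{n-d}U_{kl}\,z_{t-1}^l\Big), && 1\le k\le n-d.\label{eq:shift}
\end{align}
Thus $z_t$ is a continuous function of $(x_1,\dots,x_t)$ and does not depend on the feature blocks or their widths. The feature blocks of $\Delta\RS_T(x)$ are
\begin{equation}\label{eq:features}
\sigma\big(C^iz_{T-1}(x)+c^i\big)\,x_T^i,\qquad i\in I.
\end{equation}

\subsection{Universality of linear readouts}\label{sec:proof}

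Our first two statements are deterministic. We begin by showing that the memory determines the path.

\begin{lemma}\label{lem:inj}
If all $\alpha_i$ and all diagonal entries of $U$ are non-zero, then the map $(x_1,\dots,x_t)\mapsto z_t(x)$ is injective for every $t\le T$.
\end{lemma}

\begin{proof}
Let $x$ and $x'$ first differ at time $\tau$. Let $j_t$ be the largest index at which $z_t(x)$ and $z_t(x')$ differ, with $j_t=0$ if there is none. The two states agree at time $\tau-1$ and $\sigma(\alpha_i)\ne0$, so \eqref{eq:top} and \eqref{eq:shift} give $1\le j_\tau\le d$.

Suppose that $j:=j_{t-1}$ satisfies $1\le j\le n-d$, and compare \eqref{eq:shift} for the two paths. For $k>j$ the right-hand sides agree, as they involve only coordinates beyond $j$. For $k=j$ the first summands agree, while the arguments of the injective function $\sigma$ differ by $U_{jj}\big(z^j_{t-1}(x)-z^j_{t-1}(x')\big)\ne0$. Hence
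\[
j_t=j_{t-1}+d.
\]
This applies successively for $t=\tau+1,\dots,T$, since at each step $1\le j_{t-1}\le(t-\tau)d\le n-d$. Therefore $z_t(x)\ne z_t(x')$ whenever $\tau\le t\le T$.
\end{proof}

Next we pass from injectivity to density. We use the Stone--Weierstrass theorem \citep[Theorem 7.32]{Rudin}: if $X$ is a compact metric space, then every subalgebra of $\mathcal C(X)$ that contains the constants and separates points is dense.

\begin{proposition}[Density of the features]\label{prop:dense}
Let $X$ be a non-empty compact metric space, let $z:X\to\R^n$ be continuous and injective, and let $(a_k,b_k)_{k\in\N}$ be dense in $\R^n\times\R$. Then the functions $\sigma(\langle a_k,z\rangle+b_k)$, $k\in\N$, span a dense subspace of $\mathcal C(X)$.
\end{proposition}

\begin{proof}
Let $V$ be their closed linear span. The map $(a,b)\mapsto\sigma(\langle a,z\rangle+b)\in\mathcal C(X)$ is continuous, because $z$ is bounded and $\sigma$ is uniformly continuous on bounded sets. So all its values lie in $V$, including the non-zero constant $\sigma(1)$. By Assumption \ref{ass}, $\sigma$ is strictly monotone with distinct finite limits at $\pm\infty$. Hence
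\[
s:=\frac{\sigma-\sigma(-\infty)}{\sigma(+\infty)-\sigma(-\infty)}
\]
increases from $0$ to $1$, and $s(\langle a,z\rangle+b)\in V$ for all $a$ and $b$.

Fix $a\in\R^n$ and put $u:=\langle a,z\rangle$ and $R:=\Vert u\Vert_\infty$. For $\lambda>0$ let
\[
F_\lambda:=e^{-R}+\int_{-R}^{R}s\big(\lambda(u-b)\big)\,e^b\,db .
\]
The integrand is a continuous $V$-valued function of $b$, so its Riemann sums converge in norm and $F_\lambda\in V$. With the step function $H:=\mathbf 1_{(0,\infty)}$ in place of $s$, the same formula gives $e^{-R}+\int_{-R}^ue^b\,db=e^u$. Substituting $v=u(x)-b$ at each $x\in X$, we obtain
\[
\Vert F_\lambda-e^u\Vert_\infty\le e^R\int_{-2R}^{2R}\vert s(\lambda v)-H(v)\vert\,dv\longrightarrow0\qquad(\lambda\to\infty)
\]
by bounded convergence. Thus $e^{\langle a,z\rangle}\in V$ for every $a$. These exponentials include the constant $1$, are closed under multiplication, and separate points because $z$ is injective. Their span is dense by the Stone--Weierstrass theorem, so $V=\mathcal C(X)$.
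\end{proof}

We can now prove the theorem of \citet{BGW}. Under Sampling Scheme \ref{s1}, the target $f$ below is an arbitrary function $h_0\in\mathcal C(K^{T-1})$. Under Sampling Scheme \ref{s2}, it is $h_0+\sum_{i=1}^dh_i\,x_T^i$. The statement therefore contains both of their universality propositions for the randomised signature. If $T=1$, we read $K^0$ as a single point.

\begin{theorem}[Universality of the randomised signature]\label{thm:main}
Let Assumption \ref{ass} hold and consider either sampling scheme. Let $K\subseteq\R^d$ be non-empty and compact, and let
\[
f(x)=\sum_{i\in I}h_i(x_1,\dots,x_{T-1})\,x_T^i,\qquad h_i\in\mathcal C(K^{T-1}).
\]
For all $p\in(0,1)$ and $\varepsilon>0$ there is a deterministic $m\in\N$ with the following property. If $M_i\ge m$ for all $i\in I$, then with probability greater than $p$ there is a vector $w\in\R^N$, whose last $Td$ entries are zero, such that
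\[
\sup_{x\in K^T}\big\vert f(x)-\langle w,\Delta\RS_T(x)\rangle\big\vert<\varepsilon .
\]
\end{theorem}

\begin{proof}
For fixed widths and fixed $w$, the supremum is continuous in the weights. So the weights that admit a suitable $w$ form an open set, whose probability depends only on their law. We may therefore realise all widths together. Draw $U$, the $\alpha_i$, and for each $i\in I$ a sequence $(a_k^i,b_k^i)_{k\in\N}$ in $\R^n\times\R$, all free entries being i.i.d.\ with law $\mu$. Take the first $M_i$ terms of the $i$-th sequence as the rows of $[\,C^i\;\;c^i\,]$. By \eqref{eq:features}, the feature coordinates of $\Delta\RS_T$ are those of the functions
\[
\varphi_k^i(x):=\sigma\big(\langle a_k^i,z_{T-1}(x)\rangle+b_k^i\big)\,x_T^i,\qquad i\in I,\ k\in\N,
\]
for which $k\le M_i$.

Almost surely all $\alpha_i$ and $U_{jj}$ are non-zero, since $\mu(\{0\})=0$. Almost surely each sequence $(a_k^i,b_k^i)_k$ is also dense. Indeed, each of the countably many open balls with rational centre and radius has some probability $q>0$ under $\mu^{\otimes(n+1)}$, and so is missed with probability $\lim_k(1-q)^k=0$. For any outcome with these two properties, Lemma \ref{lem:inj} allows us to apply Proposition \ref{prop:dense}, with $X=K^{T-1}$ and $z=z_{T-1}$, to approximate each $h_i$ using the $i$-th sequence. The factors $x_T^i$ are bounded on $K^T$, so $f$ lies in the closed span of the $\varphi_k^i$ in $\mathcal C(K^T)$.

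Let $E_m$ be the event that $f$ has distance less than $\varepsilon$ from the span of $\{\varphi^i_k:i\in I,\ k\le m\}$. These events increase with $m$, and we have just shown that their union has probability one. Hence $\mathbb P(E_m)>p$ for some $m$. On $E_m$, and for any widths $M_i\ge m$, the coefficients of an approximating combination, padded with zeros, form the required vector $w$.
\end{proof}

\begin{remark}
In \citet{BGW} the random feature theorem is applied to the function $h_i\circ z_{T-1}^{-1}$ on the set $z_{T-1}(K^{T-1})$. Both depend on $U$ and the $\alpha_i$, so a further step is needed to make the resulting width deterministic. Here the events $E_m$ involve all weights jointly, and the question does not arise.
\end{remark}

\begin{remark}
The proof gives slightly more than is stated. It uses only that $\mu$ has full support and no atom at $0$. Moreover, the exceptional null set does not depend on $K$, $f$ or $\varepsilon$. Almost surely, one infinite sample of weights therefore serves all compact sets, all admissible targets and all accuracies, provided that enough of its features are kept.
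\end{remark}

\begin{thebibliography}{99}

\bibitem[Barron(1993)]{Barron}
A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Transactions on Information Theory}, 39(3):930--945, 1993.

\bibitem[Biagini et~al.(2024)]{BGW}
F.~Biagini, L.~Gonon and N.~Walter. Universal randomised signatures for generative time series modelling. arXiv:2406.10214, 2024.

\bibitem[Cuchiero et~al.(2020)]{CGGOT}
C.~Cuchiero, L.~Gonon, L.~Grigoryeva, J.-P. Ortega and J.~Teichmann. Discrete-time signatures and randomness in reservoir computing. arXiv:2010.14615, 2020.

\bibitem[Darges(2026)]{Darges}
J.~E. Darges. On high probability of universal approximation in random basis expansions with non-continuous weight sampling. arXiv:2607.16551, 2026.

\bibitem[Diaconis and Shahshahani(1984)]{DS}
P.~Diaconis and M.~Shahshahani. On nonlinear functions of linear combinations. \emph{SIAM Journal on Scientific and Statistical Computing}, 5(1):175--191, 1984.

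\bibitem[Golub and Van~Loan(2013)]{GVL}
G.~H. Golub and C.~F. Van~Loan. \emph{Matrix Computations}. Johns Hopkins University Press, fourth edition, 2013.

\bibitem[Hart et~al.(2020)]{Hart}
A.~Hart, J.~Hook and J.~Dawes. Embedding and approximation theorems for echo state networks. \emph{Neural Networks}, 128:234--247, 2020.

\bibitem[Hornik et~al.(1989)]{HSW}
K.~Hornik, M.~Stinchcombe and H.~White. Multilayer feedforward networks are universal approximators. \emph{Neural Networks}, 2(5):359--366, 1989.

\bibitem[Leshno et~al.(1993)]{Leshno}
M.~Leshno, V.~Ya. Lin, A.~Pinkus and S.~Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks}, 6(6):861--867, 1993.

\bibitem[Li and Yang(2022)]{LiYang}
Z.~Li and Y.~Yang. Universality and approximation bounds for echo state networks with random weights. arXiv:2206.05669, 2022.

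\bibitem[Monico(2024)]{Monico}
C.~Monico. An elementary proof of a universal approximation theorem. arXiv:2406.10002, 2024.

\bibitem[Neufeld and Schmocker(2023)]{NS}
A.~Neufeld and P.~Schmocker. Universal approximation property of Banach space-valued random feature models including random neural networks. arXiv:2312.08410, 2023.

\bibitem[Pinkus(1999)]{Pinkus}
A.~Pinkus. Approximation theory of the MLP model in neural networks. \emph{Acta Numerica}, 8:143--195, 1999.

\bibitem[Rudin(1976)]{Rudin}
W.~Rudin. \emph{Principles of Mathematical Analysis}. McGraw-Hill, third edition, 1976.

\bibitem[Sun et~al.(2018)]{SGT}
Y.~Sun, A.~Gilbert and A.~Tewari. On the approximation properties of random ReLU features. arXiv:1810.04374, 2018.

\end{thebibliography}

\end{document}
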